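# THE EXACT RANGE OF THE PROJECTION FORMULA IN EUCLIDEAN MULTI-OBJECTIVE LOCATION WITH FORBIDDEN REGIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the simultaneous minimization of the distances to finitely many demand points over a nonempty closed set $X$ in a finite-dimensional Hilbert space. If $X$ is convex, or is the complement of finitely many pairwise disjoint open balls (Günther, 2018), then the weakly Pareto efficient set is the metric projection onto $X$ of the convex hull of the demand points. We determine all feasible sets with this property. The formula holds for every choice of $m$ demand points if and only if every set of nearest points in $X$ is a singleton or has affine dimension at least $\min\{m,\dim X\}$. It holds for all $m$ if and only if $X$ arises from a closed convex set by removing pairwise disjoint relatively open balls contained in it.

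For the complement of finitely many open balls in a Hilbert space of any dimension, we describe the sets of (strictly, weakly) Pareto efficient solutions explicitly whenever no point lies in more than $\max\{1,\kappa\}$ of the balls. Here $\kappa$ is the codimension of the affine hull of the demand points. This bound is sharp in every finite dimension and imposes no restriction in infinite dimension. Beyond the bound, the remaining solutions are characterized by a finite pointwise test.

**KEYWORDS:** Multi-objective optimization, Location theory, Forbidden regions, Metric projection, Chebyshev sets.

**MSC:** 90C29, 90B85, 90C26, 41A65, 52A20

## 1. INTRODUCTION

In the point-objective location problem, one is given demand points $a^1,\dots,a^m$ in a real Hilbert space $\mathcal V$ and a nonempty closed set $X\subseteq\mathcal V$ of admissible sites, whose complement is the forbidden region. The problem reads

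$$\begin{cases} g(x):=(\|x-a^1\|,\dots,\|x-a^m\|)\to\min\\ x\in X.\end{cases}\qquad(\mathcal{LP}_X)$$

A site is Pareto efficient if no other site improves one distance without worsening another, and weakly Pareto efficient if no site improves all of them. Put $\mathcal A:=\{a^1,\dots,a^m\}$ and let $P_X$ be the set-valued metric projection onto $X$. This paper is about the *projection formula*

$$\operatorname{WEff}(X\mid g)=P_X(\operatorname{conv}\mathcal A).\tag{P}$$

It says that the weakly Pareto efficient sites are exactly the minimizers of weighted sums of squared distances.

The formula is classical for $X=\mathcal V$ (see Durier and Michelot [10]) and for convex $X$ (see Carrizosa et al. [7] and Ndiaye and Michelot [17]). Auger et al. [3] recently extended it to strictly convex quadratic objectives over convex sets. They treat finite unions of convex sets by solving the convex pieces and discarding dominated points. For nonconvex sets in the plane, Carrizosa et al. [8] gave a construction based on a convex decomposition of $X$.

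The closest earlier result is due to Günther [12, Th. 5.1]. Combining the penalization method of Günther and Tammer [13] with results of Jourani, Michelot and Ndiaye [14], he described the (strictly, weakly) Pareto efficient sets when $\dim\mathcal V<\infty$ and the forbidden region consists of finitely many pairwise disjoint open balls. For strict efficiency, he requires the closed balls to be disjoint as well. We shall see that his description of the weakly Pareto efficient set is again (P). This raises two questions: which nonconvex sets satisfy (P), and how much may the balls overlap?

We answer both questions by the following results.

- For $\dim\mathcal V<\infty$ and each $m$, we characterize the closed sets that satisfy (P) for all choices of $m$ demand points (Theorem 4.1). No assumption is made on the shape of the forbidden region.
- For $\dim\mathcal V<\infty$, the sets that satisfy (P) for all $m$ are exactly the closed convex sets with disjoint spherical holes. All three formulas of [12, Th. 5.1] extend to them (Theorem 4.2).
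- For finitely many balls in any Hilbert space, we replace disjointness by a sharp bound on the depth of overlap (Theorem 5.1 and Proposition 5.1). Theorem 5.2 gives a pointwise test when the bound is violated.

Dimension conditions for problems involving balls also occur in Beck [5] and Runge [19, Prop. 3.1]. Those conditions limit the total number of balls. Ours limits neither the number of balls nor the number of demand points.

Section 2 collects notation and elementary facts. In Section 3 we study the convex hulls of sets of nearest points. Section 4 contains the main theorem, and Section 5 deals with overlapping balls. Section 6 lists some remaining questions.

## 2. PRELIMINARIES

Throughout, $\mathcal V\ne\{0\}$ is a real Hilbert space, $X\subseteq\mathcal V$ is nonempty and closed, and $I_m:=\{1,\dots,m\}$. We write int, rint, bd, conv and aff for the interior, relative interior, boundary, convex hull and affine hull. For $S\subseteq\mathcal V$, put $\operatorname{cone}S:=\mathbb R_+\cdot S$ and $\dim S:=\dim\operatorname{aff}S$. Moreover,

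$$P_X(a):=\operatorname{argmin}_{x\in X}\|x-a\|,\qquad P_X(S):=\bigcup_{a\in S}P_X(a).$$

### 2.1. Facts from convex analysis

We use the following results, all in finite dimension.

- **(C1)** Each point of a convex set $G$ lies in the relative interior of exactly one face of $G$. For a linear map $\pi$, one has $\operatorname{rint}\pi(G)=\pi(\operatorname{rint}G)$ (Rockafellar [18, Th. 18.2, Th. 6.6]).
- **(C2)** For a finite convex function $\theta$, the subdifferential $\partial\theta(0)$ is the convex hull of the compact set of all limits of gradients $\nabla\theta(v_\nu)$ with $v_\nu\to0$ ([18, Th. 25.6]). Hence each extreme point of $\partial\theta(0)$ is such a limit.
- **(C3)** If a nonempty polyhedron misses the relative interior of a nonempty convex set $G$, then the two sets are separated by a hyperplane that does not contain $G$ ([18, Th. 20.2]).
- **(C4)** A nonempty closed set $K$ is convex if and only if $P_K(a)$ is a singleton for every $a$ (Bunt [6], Motzkin [16]).

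### 2.2. Solution concepts

The demand points need not be distinct. We put

$$C:=\operatorname{conv}\mathcal A,\qquad L:=\operatorname{span}(C-C),$$

and, for $a\in C$, we put $N_C(a):=\{v\mid\langle v,b-a\rangle\le0\text{ for all }b\in C\}$. For $x,y\in\mathcal V$, the function $h_{x,y}(b):=\|y-b\|^2-\|x-b\|^2$ is affine, since

$$h_{x,y}(b)=h_{x,y}(a)+2\langle x-y,b-a\rangle.\tag{2.1}$$

We say that a point $y\neq x$

- *$s$-dominates* $x$ if $h_{x,y}\le0$ on $C$;
- *$e$-dominates* $x$ if, in addition, $h_{x,y}$ does not vanish identically on $C$;
- *$w$-dominates* $x$ if $h_{x,y}<0$ on $C$.

For $\tau\in\{s,e,w\}$, let $\operatorname{Sol}_\tau$ be the set of points of $X$ that are $\tau$-dominated by no point of $X$. By (2.1), one may replace $C$ by $\mathcal A$ in these definitions. Thus

$$\operatorname{Sol}_s=\operatorname{SEff}(X\mid g)\subseteq\operatorname{Sol}_e=\operatorname{Eff}(X\mid g)\subseteq\operatorname{Sol}_w=\operatorname{WEff}(X\mid g)$$

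are the usual sets of strictly Pareto efficient, Pareto efficient and weakly Pareto efficient solutions.

**Lemma 2.1.** *Let $a\in C$ and $x\in P_X(a)$.*

1°. *We have $x\in\operatorname{WEff}(X\mid g)$.*

2°. *A point $y\in X\setminus\{x\}$ $s$-dominates $x$ if and only if $y\in P_X(a)$ and $x-y\in N_C(a)$. Such a point $e$-dominates $x$ if and only if $x-y\notin L^\perp$.*

3°. *If $P_X(a)=\{x\}$, then $x\in\operatorname{SEff}(X\mid g)$. If $a\in\operatorname{rint}C$, then $x\in\operatorname{Eff}(X\mid g)$.*

**Proof:** For $y\in X$ we have $h_{x,y}(a)\ge0$, with equality exactly when $y\in P_X(a)$. This gives 1° and, by (2.1), also 2°. Assertion 3° follows from 2°, because $N_C(a)=L^\perp$ for $a\in\operatorname{rint}C$. $\square$

We also note that, for every nonempty set $\Delta\subseteq\mathcal V$,

$$x\in C+\operatorname{cone}(C-\Delta)\iff\exists\,d\in\Delta\ \exists\,\lambda\in[0,1[\ :\ (1-\lambda)x+\lambda d\in C.\tag{2.2}$$

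Indeed, if $x=a'+t(a''-d)$ with $a',a''\in C$ and $t\geq0$, then $(x+td)/(1+t)\in C$. Conversely, $a=(x+td)/(1+t)$ gives $x=a+t(a-d)$.

**Remark 2.1.** Let $\dim\mathcal V<\infty$, and let $a'$ be the orthogonal projection of $a$ onto $\operatorname{aff}X$. Then $\|x-a\|^2=\|x-a'\|^2+\|a-a'\|^2$ for $x\in X$, so $P_X(a)=P_X(a')$. Projecting the demand points onto $\operatorname{aff}X$ therefore changes neither the solution sets nor $P_X(C)$, and it does not increase $\dim\mathcal A$. This allows us to assume $\operatorname{aff}X=\mathcal V$ when convenient. The case where $X$ is a singleton is trivial.

## 3. THE GEOMETRY OF SETS OF NEAREST POINTS

In this section, $n:=\dim\mathcal V<\infty$. The following number will decide the validity of (P).

**Definition 3.1.** *With the convention $\inf\emptyset=+\infty$, put*

$$\delta(X):=\inf\{\dim P_X(a)\mid a\in\mathcal V,\ P_X(a)\text{ is not a singleton}\}.$$

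We always have $\delta(X)\ge1$. By (C4), $\delta(X)=+\infty$ exactly when $X$ is convex. By Remark 2.1, $\delta(X)$ may be computed within $\operatorname{aff}X$.

Following Asplund [2], we consider the finite convex function

$$\varphi(b):=\max_{y\in X}\Big(\langle b,y\rangle-\tfrac12\|y\|^2\Big).$$

The maximizers form the set $P_X(b)$, and they stay in a compact set when $b$ is bounded. The subdifferential rule for maxima (see Zălinescu [20, Th. 2.4.18]) therefore gives

$$\partial\varphi(b)=G(b):=\operatorname{conv}P_X(b).$$

The set $P_X(b)$ lies on the boundary of a ball whose interior misses $X$, unless $P_X(b)=\{b\}$. In both cases,

$$X\cap G(b)=P_X(b)=\{\text{extreme points of }G(b)\}.\tag{3.1}$$

Definition 3.1 restricts only the dimension of the sets $G(b)$. The next lemma shows that it restricts their faces as well. Its proof adapts to subdifferentials the idea of Asplund's theorem [1] that $k$-extreme points are limits of $k$-exposed points.

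**Lemma 3.1.** *Let $0\le k<\delta(X)$. For every $a\in\mathcal V$, each nonempty face of $G(a)$ of dimension at most $k$ is a singleton.*

**Proof:** We use induction on $k$, the case $k=0$ being trivial. Let $1\le k<\delta(X)$, and assume the assertion for $k-1$ at all points of $\mathcal V$. Suppose that $G(a)$ has a face $F$ of dimension $k$. Choose $w\in\operatorname{rint}F$. By (3.1), $w\notin X$. Put $M:=\operatorname{span}(F-w)$, and let $\pi$ be the orthogonal projection onto $M$. Since $\dim G(a)\ge\delta(X)>k$, we have $M^\perp\ne\{0\}$.

*Step 1.* We show that, for all $b,p\in\mathcal V$,

$$G(b)\cap(p+M^\perp)=\{p\}\ \Longrightarrow\ p\in X.\tag{3.2}$$

Let $F'$ be the face of $G(b)$ with $p\in\operatorname{rint}F'$. The hypothesis of (3.2) makes $\pi$ injective on $\operatorname{aff}F'$, so $\dim F'\le k$.

Suppose that $\dim F'=k$. Then $\pi(F')$ is a neighbourhood of $\pi(p)$ in $M$, and (C1) gives $\pi(p)\in\pi(\operatorname{rint}G(b))$. As $p$ is the only point of $G(b)$ with this projection, $p\in\operatorname{rint}G(b)$. Hence $F'=G(b)$ and $\dim P_X(b)=k$, contrary to $1\le k<\delta(X)$.

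Thus $\dim F'\le k-1$. The induction hypothesis gives $F'=\{p\}$, and $p\in X$ by (3.1).

*Step 2.* We approximate $w$ by points to which (3.2) applies. For $u\in M$ and $v\in M^\perp$, define

$$\Phi(u,v):=\varphi(a+u+v)-\varphi(a)-\langle w,u+v\rangle+\tfrac12\|u\|^2,\qquad\theta(v):=\min_{u\in M}\Phi(u,v).$$

The function $\Phi$ is convex, and strongly convex in $u$. So the minimum is attained at a unique point $u(v)$, and $\theta$ is finite and convex on $M^\perp$. Since $w\in\partial\varphi(a)$, we have

$$\tfrac12\|u(v)\|^2\le\theta(v)\le\Phi(0,v).$$

Hence $u(0)=0$, and $u(v)\to0$ as $v\to0$.

A vector $\xi\in M^\perp$ belongs to $\partial\theta(v)$ exactly when $(u(v),v)$ minimizes $(u',v')\mapsto\Phi(u',v')-\langle\xi,v'\rangle$. This means that $w-u(v)+\xi\in G(a+u(v)+v)$. Therefore

$$w-u(v)+\partial\theta(v)=G(a+u(v)+v)\cap\big(w-u(v)+M^\perp\big).\tag{3.3}$$

In particular, $\partial\theta(0)=(G(a)-w)\cap M^\perp$. The origin is an extreme point of this set. Indeed, if $\xi\in M^\perp$ and $w\pm\xi\in G(a)$, then $w\pm\xi\in F$, so $\xi\in M\cap M^\perp=\{0\}$.

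By (C2), there are points of differentiability $v_\nu\to0$ with $\nabla\theta(v_\nu)\to0$. By (3.3) and (3.2), the points $w-u(v_\nu)+\nabla\theta(v_\nu)$ lie in $X$. They converge to $w$, so $w\in X$, a contradiction. $\square$

**Lemma 3.2.** *Let $a\in\mathcal V$.*

1°. *Let $M$ be a linear subspace with $\dim M<\delta(X)$. For each $w\in G(a)$, there is $y\in P_X(a)$ with $y-w\in M^\perp$.*

2°. *If $\delta(X)\ge n$, then $P_X(a)$ is a singleton or a whole sphere with center $a$.*

**Proof:**

1°. We use a standard dimension count (cf. Dubins [9]). Let $y$ be an extreme point of the compact convex set $G(a)\cap(w+M^\perp)$, and let $F$ be the face of $G(a)$ with $y\in\operatorname{rint}F$. Then $\operatorname{span}(F-y)\cap M^\perp=\{0\}$, so $\dim F\le\dim M$. Lemma 3.1 and (3.1) give $y\in P_X(a)$.

2°. Suppose that $P_X(a)$ is not a singleton. Let $U$ be the open ball with center $a$ and $P_X(a)\subseteq\operatorname{bd}U$. We have $\dim G(a)=n$, and all nonempty proper faces of $G(a)$ are singletons by Lemma 3.1. Hence $\operatorname{bd}G(a)\subseteq P_X(a)\subseteq\operatorname{bd}U$. The connected set $U$ meets $\operatorname{int}G(a)$ and misses $\operatorname{bd}G(a)$, so it is contained in $G(a)$. Thus $G(a)$ is the closure of $U$, and $P_X(a)=\operatorname{bd}U$. $\square$

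**Definition 3.2.** *We call $X$ a perforated convex set if*

$$X=K\setminus\bigcup_{j\in I}U_j,\tag{3.4}$$

*where $K$ is closed and convex and the sets $U_j\subseteq K$ are pairwise disjoint open balls of the space $\operatorname{aff}K$. The index set $I$ may be empty or infinite.*

The next statement is close in spirit to results on the set of points with several nearest points (see Bartke and Berens [4] and Frerking and Westphal [11]).

**Proposition 3.1.** *We have $\delta(X)\ge\dim X$ if and only if $X$ is a perforated convex set.*

**Proof:** Let $X$ be given by (3.4). The relative boundary of each $U_j$ lies in $K$ and misses all the balls, so it lies in $X$. Hence $K=\operatorname{conv}X$, and we may assume $\operatorname{aff}K=\mathcal V$. Since also $\operatorname{bd}K\subseteq X$, we obtain

$$P_X(a)=\begin{cases}P_{\operatorname{bd}U_j}(a)&\text{if }a\in U_j\text{ for some }j\in I,\\ P_K(a)&\text{otherwise.}\end{cases}\tag{3.5}$$

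This is a singleton unless $a$ is the center of some $U_j$, in which case it equals $\operatorname{bd}U_j$. So $\delta(X)\ge n$.

Conversely, assume $\operatorname{aff}X=\mathcal V$ and $\delta(X)\ge n$. By Lemma 3.2 (2°), every point $a$ with several nearest points is the center of an open ball $U_a\subseteq\mathcal V\setminus X$ with $\operatorname{bd}U_a\subseteq X$. These balls are connected components of $\mathcal V\setminus X$, so they are pairwise disjoint. Let $K$ be their union with $X$. The complement of $K$ is the union of the other components, so $K$ is closed.

For $b\notin K$, we have $P_K(b)\subseteq\operatorname{bd}K\subseteq X$, and therefore $P_K(b)=P_X(b)$. This set is a singleton, because all the centers lie in $K$. By (C4), $K$ is convex. $\square$

## 4. LOCATION PROBLEMS WITH AN ARBITRARY FORBIDDEN REGION

We continue to assume $n=\dim\mathcal V<\infty$.

### 4.1. Problems with a prescribed number of demand points

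The following is our main result.

**Theorem 4.1.** *Let $X$ be a nonempty closed subset of a finite-dimensional real Hilbert space, and let $m\geq1$ be an integer. The following assertions are equivalent:*

1°. *Formula (P) holds for every choice of $m$ demand points.*

2°. *$\operatorname{Eff}(X\mid g)\subseteq P_X(\operatorname{conv}\mathcal A)$ for every choice of $m$ demand points.*

3°. *$\delta(X)\ge\min\{m,\dim X\}$.*

4°. *Formula (P) holds for every nonempty finite set $\mathcal A$, of any cardinality, with $\dim\mathcal A<m$.*

*If $m\ge\dim X$, these assertions hold if and only if $X$ is a perforated convex set. In particular, the perforated convex sets are exactly the sets that satisfy (P) for all nonempty finite $\mathcal A$.*

**Proof:** The implications 4° ⇒ 1° ⇒ 2° are immediate. The last two statements follow from the equivalences and Proposition 3.1.

*3° ⇒ 4°.* By Remark 2.1, we may assume $\dim X=n$. In view of Lemma 2.1 (1°), it suffices to show that every $x\in X\setminus P_X(C)$ is $w$-dominated by a point of $X$.

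Let $a$ minimize the convex function $b\mapsto\varphi(b)-\langle b,x\rangle$ over $C$. The optimality condition provides $w\in G(a)$ with $x-w\in N_C(a)$. We claim that

$$x-y\in N_C(a)\quad\text{for some }y\in P_X(a).\tag{4.1}$$

Case 1: $\dim\mathcal A<\delta(X)$. Lemma 3.2 (1°) gives $y\in P_X(a)$ with $y-w\in L^\perp$. This point satisfies (4.1).

Case 2: $\dim\mathcal A\ge\delta(X)$. Then $\delta(X)<m$, so 3° gives $\delta(X)\ge n$. If $P_X(a)$ is a singleton, take $y=w$. Otherwise $P_X(a)$ is a sphere, by Lemma 3.2 (2°). The closed ball bounded by it contains $w$ but not $x$. Hence the segment $[w,x]$ contains a point $y\in P_X(a)$. As $x-y$ is a positive multiple of $x-w$, (4.1) holds.

Since $x\notin P_X(a)$, we have $h_{x,y}(a)<0$. By (2.1) and (4.1), $h_{x,y}(b)\le h_{x,y}(a)<0$ for all $b\in C$, as required.

*2° ⇒ 3°.* Suppose that $k:=\delta(X)<\min\{m,\dim X\}$. We construct $k+1\le m$ demand points that violate the inclusion in 2°. Repeating one of them then gives $m$ points.

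Choose $a$ such that $T:=P_X(a)$ has dimension $k$, and let $r$ be the distance from $a$ to $X$. Take distinct $y^1,y^2\in T$ and put $w:=(y^1+y^2)/2$. By (3.1), $w\notin X$. Since $k<\dim X$, there is $x'\in X\setminus\operatorname{aff}T$. Choose a linear complement $N$ of $\operatorname{span}(T-w)$ that contains $x'-w$.

The closed set $Y:=X\cap(w+N)$ contains $x'$. It misses $T$, because $(w+N)\cap\operatorname{aff}T=\{w\}$. Consequently,

$$\rho:=\min_{y\in Y}\|y-a\|^2>r^2.\tag{4.2}$$

The space $N^\perp$ has dimension $k$. Choose vectors $e^0,\dots,e^k$ that span it and sum to zero, and put

$$\gamma(y):=\max_{0\le i\le k}\langle w-y,e^i\rangle.$$

Then $\gamma\ge0$, and $\gamma$ vanishes exactly on $w+N$. Moreover,

$$\langle y-w,e^i\rangle=\sum_{j\ne i}\langle w-y,e^j\rangle\le k\gamma(y)\qquad(0\le i\le k).\tag{4.3}$$

For $t>0$, consider the demand set $\mathcal A_t:=\{a+te^0,\dots,a+te^k\}$. With constants $c_{i,t}$ that do not depend on $y$, we can write

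$$\psi_t(y):=\|y-a\|^2+2t\gamma(y)=\max_{0\le i\le k}\big(\|y-a-te^i\|^2-c_{i,t}\big).$$

The minimizers of $\psi_t$ over $X$ form a nonempty compact set. Among them, let $x_t$ minimize the sum of the distances to the points of $\mathcal A_t$. A feasible point that $e$-dominated $x_t$ would also minimize $\psi_t$ and would have a smaller sum. Hence $x_t$ is Pareto efficient for $\mathcal A_t$.

Comparison with a minimizer in (4.2) gives

$$\|x_t-a\|^2+2t\gamma(x_t)\le\rho.$$

So, along some sequence $t\to\infty$, the points $x_t$ converge to a point of $Y$. By the definition of $\rho$, it follows that along this sequence

$$\|x_t-a\|^2\to\rho\qquad\text{and}\qquad t\gamma(x_t)\to0.$$

For every $b\in\operatorname{conv}\mathcal A_t$, formulas (2.1) and (4.3) give

$$\begin{aligned}\tfrac12\big(h_{x_t,y^1}(b)+h_{x_t,y^2}(b)\big)&=r^2-\|x_t-a\|^2+2\langle x_t-w,b-a\rangle\\&\le r^2-\|x_t-a\|^2+2kt\gamma(x_t).\end{aligned}$$

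The last expression does not depend on $b$ and tends to $r^2-\rho<0$. Thus, for large $t$ in the sequence, every $b\in\operatorname{conv}\mathcal A_t$ is strictly closer to $y^1$ or to $y^2$ than to $x_t$. Hence $x_t\notin P_X(\operatorname{conv}\mathcal A_t)$, contrary to 2°. $\square$

The other two solution sets can now be read off from the sets of nearest points.

**Corollary 4.1.** *Assume that $\delta(X)\ge\min\{\dim\mathcal A+1,\dim X\}$. Then (P) holds, and*

$$\begin{aligned}\operatorname{SEff}(X\mid g)&=\bigcup_{a\in C}\big\{x\in P_X(a)\mid P_X(a)\cap(x-N_C(a))=\{x\}\big\},\\ \operatorname{Eff}(X\mid g)&=\bigcup_{a\in C}\big\{x\in P_X(a)\mid P_X(a)\cap(x-N_C(a))\subseteq x+L^\perp\big\}.\end{aligned}$$

**Proof:** Combine Theorem 4.1 with Lemma 2.1 (2°). $\square$

The first example below shows that every threshold between $1$ and $n$ occurs for a single convex forbidden region.

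**Example 4.1.** Let $X=\{y\mid\langle y,Qy\rangle\ge1\}$, where $Q$ is symmetric and positive definite. Let $W$ be the eigenspace of the largest eigenvalue of $Q$.

Let $a\notin X$ and $y\in P_X(a)$. The global optimality conditions for one quadratic equality constraint (Moré [15]) give $\lambda\in\mathbb R$ such that $\mathrm{Id}-\lambda Q$ is positive semidefinite and $(\mathrm{Id}-\lambda Q)y=a$. The minimizers of $u\mapsto\|u-a\|^2-\lambda\langle u,Qu\rangle$ on $\mathcal V$ then form the set $y+\ker(\mathrm{Id}-\lambda Q)$. Hence

$$P_X(a)=(\operatorname{bd}X)\cap\big(y+\ker(\mathrm{Id}-\lambda Q)\big).$$

The kernel is $\{0\}$ or $W$. So $P_X(a)$ is a singleton or a sphere spanning $y+W$, and the second case occurs for $a=0$. Thus $\delta(X)=\dim W$.

Consequently, if the forbidden ellipsoid is not a ball, (P) holds for all choices of $m$ demand points exactly when its shortest semi-axis has multiplicity at least $m$.

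**Example 4.2.** Let $X$ be a nonconvex finite union of closed convex sets, for instance the complement of an open ball of a polyhedral norm. All sets $P_X(a)$ are finite, and by (C4) one of them is not a singleton. Its convex hull has a face of dimension one, so $\delta(X)=1$ by Lemma 3.1. If $\dim X\ge2$, then (P) fails for some pair of demand points.

### 4.2. Problems over perforated convex sets

For perforated convex sets, all three solution sets are explicit. By Remark 2.1, it suffices to treat the case $\operatorname{aff}K=\mathcal V$.

**Theorem 4.2.** *Let $\dim\mathcal V<\infty$, let $X$ be given by (3.4) with $\operatorname{aff}K=\mathcal V$, and let $d^j$ be the center of $U_j$. Put*

$$S:=[X\cap P_K(C)]\cup\bigcup_{j\in I}\Big[(\operatorname{bd}U_j)\cap\big(C+\operatorname{cone}(C-d^j)\big)\Big].$$

*Then*

$$\begin{aligned}\operatorname{SEff}(X\mid g)&=S,\\ \operatorname{Eff}(X\mid g)&=S\cup\bigcup_{j:\ d^j\in\operatorname{rint}C}\operatorname{bd}U_j,\\ \operatorname{WEff}(X\mid g)&=S\cup\bigcup_{j:\ d^j\in C}\operatorname{bd}U_j.\end{aligned}$$

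**Proof:** By (3.5) and (2.2), $S$ is the set of points $x$ such that $P_X(a)=\{x\}$ for some $a\in C$. Also, $P_X(d^j)=\operatorname{bd}U_j$, and only the centers have several nearest points. So the third formula is (P), which holds by Theorem 4.1. Lemma 2.1 (3°) gives "$\supseteq$" in the first two formulas.

Let $x\in\operatorname{WEff}(X\mid g)\setminus S$. Then $x\in\operatorname{bd}U_j$ and $d^j\in C$ for some $j$. Since $x\notin S$, the vector $x-d^j$ is not in the closed convex cone $\operatorname{cone}(C-d^j)$. Hence there is $v\in N_C(d^j)$ with $\langle v,x-d^j\rangle>0$.

If $d^j\notin\operatorname{rint}C$, then $N_C(d^j)\not\subseteq L^\perp$. In that case we may also assume $v\notin L^\perp$, by adding a small vector of $N_C(d^j)\setminus L^\perp$ if necessary.

The reflected point

$$y:=x-2\langle v,x-d^j\rangle\frac{v}{\|v\|^2}$$

lies in $\operatorname{bd}U_j=P_X(d^j)$. By Lemma 2.1 (2°), it $s$-dominates $x$, and it $e$-dominates $x$ if $d^j\notin\operatorname{rint}C$. This proves the two remaining inclusions. $\square$

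**Remark 4.1.** For $K=\mathcal V$ and finite $I$, these are the descriptions in [12, Th. 5.1]. Theorem 4.2 allows a convex constraint and infinitely many balls. It also shows that touching balls are harmless for strict efficiency.

## 5. LOCATION PROBLEMS WITH OVERLAPPING FORBIDDEN BALLS

We now drop both disjointness and finite dimensionality, and assume the following:

$$\begin{cases}\mathcal V\text{ is a real Hilbert space};\\ D_j\text{ is the closed ball with center }d^j\text{ and radius }r_j>0,\quad j\in I_l;\\ X=\mathcal V\setminus\bigcup_{j\in I_l}\operatorname{int}D_j.\end{cases}\tag{5.1}$$

Define the depth of overlap and the codimension of the demand points by

$$\omega:=\max_{y\in\mathcal V}\operatorname{card}\{j\in I_l\mid y\in\operatorname{int}D_j\},\qquad\kappa:=\dim L^\perp\in\{0,1,\dots,\infty\}.$$

For nonempty $J\subseteq I_l$, put

$$\Sigma_J:=X\cap\bigcap_{j\in J}\operatorname{bd}D_j,\qquad\Delta_J:=\operatorname{conv}\{d^j\mid j\in J\}.$$

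Our candidates for the three solution sets are

$$\begin{aligned}E_s&:=(X\cap C)\cup\bigcup_{J}\Big[\Sigma_J\cap\big(C+\operatorname{cone}(C-\Delta_J)\big)\Big],\\ E_e&:=E_s\cup\bigcup_{J:\ \Delta_J\cap\operatorname{rint}C\ne\emptyset}\Sigma_J,\\ E_w&:=E_s\cup\bigcup_{J:\ \Delta_J\cap C\ne\emptyset}\Sigma_J.\end{aligned}$$

**Theorem 5.1.** *Let (5.1) hold, and assume that $\omega\le\max\{1,\kappa\}$. Then*

$$\operatorname{SEff}(X\mid g)=E_s,\qquad\operatorname{Eff}(X\mid g)=E_e,\qquad\operatorname{WEff}(X\mid g)=E_w.$$

*In particular, these formulas hold for every finite family of balls if $\dim\mathcal V=\infty$.*

The setting of [12, Th. 5.1] is the case $\omega=1$, $\dim\mathcal V<\infty$.

To prove Theorem 5.1, we need two lemmata. They rest on inversion in a sphere, a familiar device in the theory of Chebyshev sets (see [2]). Fix $x\in X$ and put $J(x):=\{j\in I_l\mid x\in\operatorname{bd}D_j\}$. Define

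$$\ell_z(b):=1-\langle z,b-x\rangle\quad(z\in\mathcal V),\qquad y(z):=x+\frac{2z}{\|z\|^2}\quad(z\ne0).$$

The map $z\mapsto y(z)$ is a bijection from $\mathcal V\setminus\{0\}$ onto $\mathcal V\setminus\{x\}$, and

$$h_{x,y(z)}=\frac4{\|z\|^2}\,\ell_z.\tag{5.2}$$

Consider the sets

$$\begin{aligned}Z_s&:=\{z\in\mathcal V\mid\ell_z\le0\text{ on }C,\ \ \ell_z(d^j)\ge0\text{ for all }j\in J(x)\},\\ Z_e&:=\{z\in Z_s\mid\ell_z\text{ does not vanish identically on }C\},\\ Z_w&:=\{z\in Z_s\mid\ell_z<0\text{ on }C\}.\end{aligned}$$

The polyhedron $Z_s$ does not contain $0$. For each $\tau\in\{s,e,w\}$,

$$z\in Z_s,\quad z^0\in Z_\tau,\quad\lambda\in\,]0,1]\quad\Longrightarrow\quad(1-\lambda)z+\lambda z^0\in Z_\tau.\tag{5.3}$$

The first lemma is a separation criterion of the kind obtained by Jourani, Michelot and Ndiaye [14] for attracting and repulsive points.

**Lemma 5.1.** *For $\tau\in\{s,e,w\}$, we have $x\in E_\tau$ if and only if $Z_\tau=\emptyset$.*

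**Proof:** Only the component of $z$ in the span of the vectors $a^i-x$ and $d^j-x$ matters, so we may argue in finite dimension.

By Farkas' lemma, $Z_s=\emptyset$ if and only if there are $\lambda_i,\mu_j\ge0$ with

$$\sum_{i\in I_m}\lambda_i(a^i-x)=\sum_{j\in J(x)}\mu_j(d^j-x),\qquad\sum_{i\in I_m}\lambda_i=1>\sum_{j\in J(x)}\mu_j.$$

By (2.2), this is equivalent to $x\in E_s$. The case $\tau=s$ follows.

For $\tau\in\{e,w\}$, we may now assume that $x\notin E_s$, so that $Z_s\ne\emptyset$. Put $\Delta:=\Delta_{J(x)}$, with $\Delta:=\emptyset$ if $J(x)=\emptyset$.

If $a\in\Delta\cap C$, then $\ell_z(a)=0$ for all $z\in Z_s$, so $Z_w=\emptyset$. If, in addition, $a\in\operatorname{rint}C$, then each such $\ell_z$ vanishes on $C$, so $Z_e=\emptyset$. Thus $x\in E_\tau$ implies $Z_\tau=\emptyset$.

Conversely, let $x\notin E_\tau$. There is an affine function $\eta$ with $\eta\ge0$ on $\Delta$ and $\eta\le0$ on $C$, which is negative on $C$ if $\tau=w$ and not identically zero on $C$ if $\tau=e$. For $\Delta=\emptyset$, take $\eta=-1$. Otherwise use strict separation of disjoint polytopes for $\tau=w$, and (C3) for $\tau=e$.

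Take $z\in Z_s$. For small $\varepsilon>0$, the function $\ell_z+\varepsilon\eta$ is positive at $x$. Dividing it by its value at $x$, we obtain a function $\ell_{z'}$ with $z'\in Z_\tau$. $\square$

**Lemma 5.2.** *Let $\tau\in\{s,e,w\}$.*

1°. *We have $x\notin\operatorname{Sol}_\tau$ if and only if $y(z)\in X$ for some $z\in Z_\tau$. In particular, $E_\tau\subseteq\operatorname{Sol}_\tau$.*

2°. *If $x\notin E_\tau$ and $Z_s$ is unbounded, then $x\notin\operatorname{Sol}_\tau$.*

**Proof:** By (5.2), $y(Z_\tau)$ is the set of points that $\tau$-dominate $x$ and lie outside $\operatorname{int}D_j$ for all $j\in J(x)$. Together with Lemma 5.1, this gives 1°.

In the situation of 2°, $Z_\tau$ is nonempty, and it is unbounded by (5.3). So $y(Z_\tau)$ contains points arbitrarily close to $x$. Sufficiently close points also miss the finitely many closed balls $D_j$ with $j\notin J(x)$, and hence belong to $X$. $\square$

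**Proof of Theorem 5.1:** Let $x\in X\setminus E_\tau$ and choose $z^0\in Z_\tau$. By Lemma 5.2, it remains to show that $x\notin\operatorname{Sol}_\tau$ when $Z_s$ is bounded. In that case $\dim\mathcal V<\infty$, because $Z_s$ is invariant under translations orthogonal to all $a^i-x$ and $d^j-x$.

Put $p:=\max\{1,\kappa\}$. We first find $z\in Z_\tau$ and $J\subseteq J(x)$ with $\operatorname{card}J=p$ such that

$$\ell_z(d^j)=0\ \text{ for all }j\in J,\qquad(d^j-x)_{j\in J}\text{ is linearly independent}.\tag{5.4}$$

Case 1: $\kappa=0$. For $t\ge1$, we have $\ell_{tz^0}=1-t(1-\ell_{z^0})\le\ell_{z^0}$ on $C$. Let $t\ge1$ be maximal with $z:=tz^0\in Z_s$. Then $z\in Z_\tau$, and maximality forces $\ell_z(d^j)=0$ for some $j\in J(x)$. Take $J=\{j\}$.

Case 2: $\kappa\ge1$. Consider the polyhedron

$$R:=\{z\in z^0+L^\perp\mid\ell_z(d^j)\ge0\text{ for all }j\in J(x)\}$$

and the affine function $t(z):=\langle z-z^0,a^1-x\rangle$. For $z\in R$, we have $\ell_z=\ell_{z^0}-t(z)$ on $C$. So the set $\{z\in R\mid t(z)\ge0\}$ contains $z^0$, is contained in $Z_\tau$, and is compact.

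Hence the maximizers of $t$ over $R$ form a nonempty bounded face of $R$. This face contains a vertex $z$ of $R$, and $z\in Z_\tau$. As $z^0+L^\perp$ has dimension $\kappa$, there are $\kappa$ constraints of $R$ that are active at $z$ and have linearly independent normals. This gives (5.4).

Now put $y:=y(z)$. By (5.2) and (5.4), $y\in\operatorname{bd}D_j$ for all $j\in J$. For these $j$,

$$d^j-y=(d^j-x)-2\langle z,d^j-x\rangle\frac{z}{\|z\|^2}$$

is the mirror image of $d^j-x$ in the hyperplane $z^\perp$. The vectors $d^j-y$, $j\in J$, are therefore linearly independent. Choose $v$ with $\langle v,d^j-y\rangle=1$ for all $j\in J$. For small $\varepsilon>0$, the point $y+\varepsilon v$ lies in $\operatorname{int}D_j$ for all $j\in J$.

If $y$ belonged to some $\operatorname{int}D_i$, then $i\notin J$, and $y+\varepsilon v$ would lie in $p+1$ open balls for small $\varepsilon$. This contradicts $\omega\le p$. Hence $y\in X$, and $x\notin\operatorname{Sol}_\tau$ by Lemma 5.2 (1°). $\square$

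The bound on $\omega$ cannot be raised for any finite dimension, any value of $\dim\mathcal A$, or any of the three solution concepts.

**Proposition 5.1.** *Let $n\ge1$ and $0\le k\le n$. There is an instance of (5.1) in $\mathbb R^n$ with $\dim\mathcal A=k$ and $l=\max\{1,n-k\}+1$ such that $\operatorname{SEff}(X\mid g)\not\subseteq E_w$. All three formulas of Theorem 5.1 fail for this instance.*

**Proof:** First let $k<n$. Let $u^1,\dots,u^n$ be the standard basis, and put $x:=0$ and $\mathcal A:=\{u^1,\dots,u^{k+1}\}$. Take the $n-k$ balls that have $0$ on their boundary and have the centers

$$-u^i\quad(k+1<i\le n)\qquad\text{and}\qquad\tfrac1{n+1}(1,\dots,1).$$

Then

$$Z_s=\Big\{z\ \Big|\ z_i\ge1\ (i\le k+1),\ \ z_i\ge-1\ (i>k+1),\ \ \sum_{i=1}^nz_i\le n+1\Big\}$$

is compact, and $(1+\frac1n)(1,\dots,1)\in Z_w$.

The compact set $y(Z_s)$ lies in the open half-space $\{y\mid y_1>0\}$. It is therefore contained in the interior of a closed ball that misses $0$. Add this ball to the family. This changes neither $J(0)$ nor the sets $Z_\tau$. Lemma 5.2 (1°) gives $0\in\operatorname{SEff}(X\mid g)$, while Lemma 5.1 gives $0\notin E_w$.

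For $k=n$, take the instance for $k=n-1$ and add the demand point $2u^1$. This raises $\dim\mathcal A$ to $n$ and leaves $Z_s$ and $Z_w$ unchanged.

The last assertion follows from $E_s\subseteq E_e\subseteq E_w$. $\square$

For arbitrary overlaps we still have $E_\tau\subseteq\operatorname{Sol}_\tau$, and further solutions can exist only in finite dimension. They are recognized by inspecting the vertices of one polyhedron. A related vertex test for covering an intersection of balls by a union of balls is due to Runge [19]. For $x\in X$, put $q_j:=\|x-d^j\|^2-r_j^2\ge0$ and

$$\widehat Z:=\{(z,\sigma)\in\mathcal V\times\mathbb R_+\mid\ell_z(a^i)\le0\ (i\in I_m),\ \ 4\ell_z(d^j)+\sigma q_j\ge0\ (j\in I_l)\}.$$

**Theorem 5.2.** *Let (5.1) hold with $\dim\mathcal V<\infty$. Let $\tau\in\{s,e,w\}$ and $x\in X\setminus E_\tau$. Then $x\in\operatorname{Sol}_\tau$ if and only if both of the following conditions hold:*

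1°. *The vectors $x-a^i$, $i\in I_m$, and $d^j-x$, $j\in J(x)$, generate $\mathcal V$ as a convex cone.*

2°. *Every vertex $(z,\sigma)$ of $\widehat Z$ satisfies $\|z\|^2\le\sigma$, and the inequality is strict if $z\in Z_\tau$.*

**Proof:** By Lemma 5.1, $Z_\tau\ne\emptyset$. Condition 1° says that the recession cone of $Z_s$ is $\{0\}$, that is, $Z_s$ is bounded. It is necessary by Lemma 5.2 (2°), so we assume it from now on.

The projection of $\widehat Z$ onto $\mathcal V$ is $Z_s$. Hence $\widehat Z$ is the sum of the convex hull of its vertices and the ray $\{0\}\times\mathbb R_+$. By (5.2), a point $z\in Z_s$ satisfies $y(z)\in X$ exactly when $(z,\|z\|^2)\in\widehat Z$. So Lemma 5.2 (1°) gives

$$x\notin\operatorname{Sol}_\tau\iff\exists\,(z,\sigma)\in\widehat Z:\ z\in Z_\tau\text{ and }\sigma\le\|z\|^2.\tag{5.5}$$

Suppose that a vertex $(z,\sigma)$ violates 2°. If $z\in Z_\tau$, then (5.5) applies directly. Otherwise $\sigma<\|z\|^2$. Move $(z,\sigma)$ slightly towards a point of $\widehat Z$ whose first component lies in $Z_\tau$. By (5.3), the resulting point satisfies the condition in (5.5). In both cases, $x\notin\operatorname{Sol}_\tau$.

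Conversely, let 2° hold, and let $(z,\sigma)\in\widehat Z$. There are vertices $(z^\nu,\sigma_\nu)$ and positive weights $\lambda_\nu$ with sum one such that $z=\sum_\nu\lambda_\nu z^\nu$ and

$$\sigma\ge\sum_\nu\lambda_\nu\sigma_\nu\ge\sum_\nu\lambda_\nu\|z^\nu\|^2\ge\|z\|^2.$$

If $\sigma\le\|z\|^2$, then equality holds throughout. By strict convexity of the squared norm, $(z,\sigma)$ is then a vertex with $\|z\|^2=\sigma$, and 2° gives $z\notin Z_\tau$. By (5.5), $x\in\operatorname{Sol}_\tau$. $\square$

**Example 5.1.** Günther [12, Ex. 5.1] showed that his formulas fail for $\mathcal A=\{(0,0)\}$ and the three discs of radius $3$ with centers $d^1=(-2,0)$, $d^2=(2,0)$ and $d^3=(0,2)$. They miss the solution $x=(0,-\sqrt5)$.

Here $x\in\Sigma_{\{1,2\}}$ and $(0,0)\in\Delta_{\{1,2\}}$, so $x\in E_e$. Moreover, $Z_s$ consists of the single point $z=(0,1/\sqrt5)$, and the only vertex of $\widehat Z$ is $(z,2/5)$. Since $\|z\|^2=1/5$, Theorem 5.2 confirms that $x$ is strictly Pareto efficient.

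## 6. CONCLUSION

In finite dimension, the two numbers $\delta(X)$ and $\dim X$ determine for how many demand points the projection formula is always valid. The known results for convex constraints and for disjoint forbidden balls are special cases of the result for perforated convex sets. No other closed set satisfies the formula for all finite demand sets. For finitely many overlapping balls, the explicit descriptions hold up to the sharp depth $\max\{1,\kappa\}$. Beyond that depth, we obtained a pointwise test rather than a closed formula.

All our results concern distances induced by a scalar product, since they rely on identity (2.1). We make no claim about the generalized-convex objectives of [12, Sec. 4]. Two questions remain: whether an invariant similar to $\delta(X)$ exists for other norms, and which closed sets in infinite dimension admit an analogue of Theorem 4.1.
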